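# The Prevalence of Partial Common Principal Components in Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Summary:** Partial common principal component analysis (PCPCA) assumes that the $p\times p$ covariance matrices of all subjects share $k$ eigenvectors. This paper asks what fraction of the subjects actually share them. We consider $n$ subjects with independent and identically distributed covariance matrices and $T$ Gaussian observations each, where $p$ and $T$ are fixed. The fraction is identified from $T=2$ observations, for all $k<p$ and for any distribution of the covariance matrices. We then study its minimax estimation error for $T\ge2$, assuming that eigenvalues are bounded above and below and that subjects who violate the model are at least a small distance $\delta$ from it. There are two phase transitions. The error decays only as a power of $\log n$ if $T<k$, as $n^{-\Theta(\delta^2)}$ if $k\le T<\min(2k,p)$, and as $n^{-\Theta(\delta)}$ if $T\ge\min(2k,p)$. Under a corresponding separation condition, the same rates hold for the largest fraction of subjects sharing $k$ unknown eigenvectors.

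**Key words:** Identifiability; Minimax rate; Partial common principal components; Prevalence; Wishart mixture.

## 1. Introduction

Common principal component analysis (Flury, 1984) gives several covariance matrices one set of eigenvectors. In PCPCA (Flury, 1987), only $k$ eigenvectors are common. Wang et al. (2021) treated the matrices as random draws from a population and studied estimation as the number of subjects grows, with the number of observations per subject fixed. In their application, a common eigenvector represents a brain network.

In that model, a common eigenvector belongs to every subject. A brain network, however, may be present in only part of a population. It is then natural to ask for its *prevalence*, and for the fraction of subjects who carry $k$ networks at once. With few observations per subject, no individual can be classified reliably, so this fraction cannot be obtained by counting.

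The problem is to estimate a functional of the mixing distribution in a possibly singular Wishart mixture. Haff et al. (2011) obtained logarithmic minimax rates for a smooth mixing density from nonsingular Wishart matrices, which here would require $T\ge p$. Vandermeulen and Scott (2019) showed that $2m-1$ observations per group identify a nonparametric mixture of $m$ components, but our subjects may have a continuum of covariance matrices. More recently, Li et al. (2026) clustered covariance matrices with finite Wishart mixtures, and Liu and Weng (2026) studied robust estimation of leading eigenspaces across related tasks. The closest statistical problem is the estimation of a proportion of null effects (Jin, 2008; Cai and Jin, 2010), whose Fourier approach we borrow. To our knowledge, none of this work addresses the prevalence of eigenvectors.

In this paper, we prove that two Gaussian observations per subject identify the prevalence of any number of orthonormal eigenvectors. Under boundedness and separation conditions, and for $T\ge2$, we show that a polynomial rate is attainable if and only if $T\ge k$. This threshold does not depend on the dimension. At a second threshold, $T=\min(2k,p)$, the exponent changes from quadratic to linear in the separation. Both thresholds are established by upper and lower bounds.

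Section 2 introduces the model. Section 3 presents the estimators and main results, and Section 4 discusses their limitations. Proofs are in the Supporting Information.

## 2. Model and assumptions

We observe $y_{it}\in\mathbb R^p$ for $i=1,\dots,n$ and $t=1,\dots,T$, and write $Y_i=(y_{i1},\dots,y_{iT})$. Let $\mathbb S_p$ be the space of real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\iota=\sqrt{-1}$.

**Assumption A (sampling):**

1. $p$ and $T$ are fixed, and $1\le k\le p-1$.
2. $\Sigma_1,\dots,\Sigma_n$ are independent draws from an unknown distribution $G$ on positive definite matrices.
3. Given these matrices, the $y_{it}$ are independent, with $y_{it}\sim\mathcal N(0,\Sigma_i)$.

For a $p\times k$ matrix $\Gamma=(\gamma_1,\dots,\gamma_k)$ with orthonormal columns, define the linear space
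$$L_\Gamma=\{\Sigma\in\mathbb S_p:\text{ every }\gamma_j\text{ is an eigenvector of }\Sigma\}.$$
Let $d(\Sigma,\Gamma)$ be the Frobenius distance from $\Sigma$ to $L_\Gamma$. The case $k=p-1$ is the full common principal component model.

**DEFINITION 1:** The prevalence of $\Gamma$ is $\pi(\Gamma)=G(L_\Gamma)$. The prevalence of the model with $k$ common eigenvectors is $\pi_k=\sup_\Gamma\pi(\Gamma)$.

PCPCA assumes that $\pi_k=1$. In general, $1-\pi_k$ is the analogue for $G$ of the mixture index of fit of Rudas et al. (1994). Identification needs only Assumption A. For rates of convergence, we add two assumptions.

**Assumption B (boundedness):** For a known $\kappa>1$, $G$ is supported on $\mathcal K=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$.

**Assumption C (separation at level $\delta$):**

1. If $\Gamma$ is known: $G\{d(\Sigma,\Gamma)<\delta\}=\pi(\Gamma)$.
2. If $\Gamma$ is unknown: $G\{d(\Sigma,\Gamma)<\delta\}\le\pi_k$ for every $\Gamma$.

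Both versions say that tolerating deviations smaller than $\delta$ does not increase the prevalence. Neither requires eigengaps or restricts where the common eigenvectors rank in the spectrum.

## 3. Estimation

### 3.1 *Identification*

**THEOREM 1:** *Under Assumption A with $T\ge2$, the law of $(y_{i1},y_{i2})$ determines $\pi(\Gamma)$ for every $k$ and $\Gamma$, and hence every $\pi_k$. If $\pi(\Gamma)>0$, it also determines the joint law of the $k$ associated eigenvalues among subjects with $\Sigma_i\in L_\Gamma$.*

By inclusion–exclusion, the fraction of subjects who carry exactly a prescribed subset of the columns of $\Gamma$ is identified as well.

Under Assumption A alone, one observation does not identify $\pi(\Gamma)$. Take a unit vector $v\perp\Gamma$ and a uniform angle $\omega$. On the plane with basis $(\gamma_1,v)$, add to the identity either
$$\frac12\begin{pmatrix}\cos\omega&0\\0&\cos\omega\end{pmatrix}\quad\text{or}\quad\frac12\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}.$$
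For each $u$, the law of $u^\top\Sigma u$ is the same in the two populations, so the characteristic function of $y_{i1}$ is also the same. The prevalences are one and zero.

### 3.2 *The common eigenvectors are known*

With $T$ observations, one can estimate the Fourier transform of $G$ at matrices of rank at most $T$. Given a measurably chosen spectral decomposition $A=\sum_{t\le T}a_tv_tv_t^\top$, let
$$h_A(Y_i)=\exp\Big\{\sum_{t\le T}(2\iota a_t)^{1/2}v_t^\top y_{it}\Big\}.$$
The Gaussian moment generating function gives $\mathbb E\{h_A(Y_i)\mid\Sigma_i\}=e^{\iota\langle A,\Sigma_i\rangle}$. For a complex measure $\mu$ on such matrices, we call
$$\phi(\Sigma)=\int e^{\iota\langle A,\Sigma\rangle}\mu(dA)\tag{1}$$
a *filter*. We choose $\phi$ to approximate the indicator that the first $k$ coordinate vectors are eigenvectors.

**Algorithm 1** Estimating the prevalence of $\Gamma$.

*Input:* The data and an orthogonal matrix $O$ whose first $k$ columns are $\Gamma$.

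1. Set $R=c\log n$, with $c>0$ sufficiently small.
2. Choose $\mu$ as in Lemma 1 of the Supporting Information, according to $T$, $k$ and $\delta$.

*Output:* $\widehat\pi(O)=\operatorname{Re}\,n^{-1}\sum_i\int h_A(O^\top Y_i)\,\mu(dA)$.

Let $\mathcal E_n=\inf_{\widehat\pi}\sup_G\mathbb E|\widehat\pi-\pi(\Gamma)|$ be the minimax error under Assumptions A, B and C(1).

**THEOREM 2:** *Let $T\ge2$. There are positive constants $c,C,\delta_0$, depending only on $p,T,\kappa$, such that the following hold for $0<\delta\le\delta_0$ and $n\ge n_0(\delta,p,T,\kappa)$.*

*(1) If $T<k$, then, with $a=\max\{1/(2k),\,2\lfloor T/4\rfloor\}$ and a constant $C_\delta$ independent of $n$,*
$$c(\log n)^{-T}\le\mathcal E_n\le C_\delta(\log n)^{-a}.$$

*(2) If $k\le T<\min(2k,p)$, then*
$$n^{-C\delta^2}\le\mathcal E_n\le n^{-c\delta^2}.$$

*(3) If $T\ge\min(2k,p)$, then*
$$n^{-C\delta}\le\mathcal E_n\le n^{-c\delta}.$$

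*Algorithm 1 attains the upper bounds.*

For example, let $T=2$ and $p\ge4$. The prevalence of one network falls under (3), that of two networks under (2), and that of three under (1). All three are identified, but their rates differ.

The thresholds have a geometric explanation. An ideal filter uses frequencies throughout $L_\Gamma^\perp$, and these have rank up to $\min(2k,p)$. When $k\le T<\min(2k,p)$, we replace $L_\Gamma^\perp$ by a curved family of rank-$k$ matrices tangent to it. The curvature costs a factor $\delta$ in the exponent. The lower bounds show that no estimator avoids this cost, and that polynomial rates are lost below $T=k$.

### 3.3 *The common eigenvectors are unknown*

We estimate $\pi_k$ by $\widehat\pi_k=\max_O\widehat\pi(O)$, where $O$ ranges over orthogonal matrices.

**THEOREM 3:** *Under Assumptions A, B and C(2), all bounds of Theorem 2 hold for the minimax error in estimating $\pi_k$, under the same conditions on $T$, $\delta$ and $n$. The upper bounds are attained by $\widehat\pi_k$.*

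Separation is not needed for consistency at a fixed $G$.

**THEOREM 4:** *Under Assumptions A and B with $T\ge2$, let Algorithm 1 use the filter (3) of the Supporting Information, which does not depend on $\delta$. Then $\widehat\pi(O)\to\pi(\Gamma)$ and $\widehat\pi_k\to\pi_k$ in probability.*

## 4. Discussion

We have treated the assumption that all subjects share $k$ eigenvectors as a quantity to be estimated. Under our assumptions, two observations per subject identify it, $\max(k,2)$ give a polynomial rate, and $\min(2k,p)$ give an exponent linear in the separation.

The polynomial exponents are determined only up to constants depending on $p,T,\kappa$, and the two powers of $\log n$ in Theorem 2(1) do not match. The polynomial-rate estimators use a known $\delta$. They serve to establish what is attainable, and we make no claim about their finite-sample performance or the cost of maximizing over $O$. The proofs rely on Gaussianity and independence over time. Temporal dependence and growing dimension are natural next questions.

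## Supporting Information

Constants $c,C$ depend only on $p,T,\kappa$ and may change between lines. Constants $C_\delta$ may also depend on $\delta$, which is always taken sufficiently small. From Section S2 on, $L$ denotes $L_\Gamma$ for $\Gamma=(e_1,\dots,e_k)$, and $d(\cdot)$ is the distance to $L$. Thus $L$ consists of the block diagonal matrices with blocks $\{1\},\dots,\{k\},\{k+1,\dots,p\}$.

### S1. Proof of Theorem 1

Let $X=(a,b)\in\mathbb R^{p\times2}$ and $H=(h_1,h_2)\in\mathbb R^{2\times2}$. Then
$$\mathbb E\exp\Big\{\iota\sum_{t=1}^2(Xh_t)^\top y_{it}\Big\}=\mathbb E\exp\{-\langle X^\top\Sigma X,HH^\top\rangle/2\}.$$
This gives the Laplace transform of $X^\top\Sigma X$ on the positive semidefinite cone. Hence the law of $a^\top\Sigma b$ is identified for all $a,b$.

For $s\in\mathbb R^k$ and $v\perp\Gamma$, put $\gamma_{k+1}=v$ and
$$a_\tau=\sum_{j\le k}s_j\tau^{-j}\gamma_j,\qquad b_\tau=\sum_{l\le k+1}\tau^l\gamma_l.$$
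If $\Sigma\in L_\Gamma$ has associated eigenvalues $\lambda\in\mathbb R^k$, then $a_\tau^\top\Sigma b_\tau=s^\top\lambda$ for all $\tau$. If $\Sigma\notin L_\Gamma$, then $s_j\gamma_j^\top\Sigma\gamma_l$ is a nonzero polynomial in $(s,v)$ for some $j<l$. So is the coefficient of $\tau^{l-j}$ in $a_\tau^\top\Sigma b_\tau$, since no other term of that coefficient involves $s_j$.

By Fubini's theorem, for almost every $(s,v)$ we have $|a_\tau^\top\Sigma b_\tau|\to\infty$ as $\tau\to\infty$, for $G$-almost every $\Sigma\notin L_\Gamma$. Thus, for continuous $f$ of compact support,
$$\mathbb Ef(a_\tau^\top\Sigma b_\tau)\to\mathbb E\{f(s^\top\lambda)1(\Sigma\in L_\Gamma)\}.$$
Two populations with the same data law therefore have the same $\mathbb E\{e^{\iota s^\top\lambda}1(\Sigma\in L_\Gamma)\}$ for almost every $s$, and by continuity for every $s$. This proves both assertions. ∎

### S2. Construction of the filters

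**LEMMA 1:** *For $R\ge R_0(\delta)$ there is a filter (1), with $\mu$ supported on $|A|\le CR$ and of total variation at most $C_\delta$, such that on $\mathcal K$*
$$|\phi-1|\le\varepsilon\ \text{ on }L,\qquad|\phi|\le\varepsilon\ \text{ on }\{d\ge\delta\},\qquad|\phi|\le1+\varepsilon\ \text{ everywhere}.$$
*In cases (1), (2) and (3) of Theorem 2, $\varepsilon$ is $C_\delta R^{-a}$, $C_\delta e^{-c\delta^2R}$ and $Ce^{-\delta R}$, respectively.*

*Proof.* Throughout, $x$ is the projection of $\Sigma$ on $L^\perp$, so $|x|=d(\Sigma)$.

**Case (1).** Let $s,t$ be independent random vectors with a smooth density supported in the unit ball of $\mathbb R^p$, and with characteristic function $\psi$. If a matrix $M$ has $j$ singular values at least $\sigma$, then
$$|\mathbb Ee^{\iota s^\top Mt}|\le\mathbb E|\psi(Mt)|\le C\sigma^{-j},\tag{2}$$
because $\psi$ decays rapidly and the projections of $t$ have bounded densities.

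Put $\tau=R^{1/k}$ and $D=\operatorname{diag}(\tau,\dots,\tau^k,\tau^{k+1},\dots,\tau^{k+1})$. The filter
$$\phi(\Sigma)=\mathbb E\exp(\iota\tau^{-1/2}s^\top D^{-1}\Sigma Dt)\tag{3}$$
uses frequencies of rank at most two and norm at most $R$, and $|\phi|\le1$. On $L$ we have $D^{-1}\Sigma D=\Sigma$, so $|\phi-1|\le\kappa\tau^{-1/2}$. If $|x|\ge\delta$, an entry above the diagonal blocks has modulus at least $\delta/p$, and conjugation multiplies it by at least $\tau$. By (2), $|\phi|\le C\delta^{-1}\tau^{-1/2}$. This gives the exponent $1/(2k)$.

For $T\ge4$, take instead $D=\operatorname{diag}(1,2,\dots,k,0,\dots,0)$. The function $\mathbb E\exp\{\iota Rs^\top(D\Sigma-\Sigma D)t\}$ uses frequencies of rank at most four and equals one on $L$. The commutator is skew-symmetric with Frobenius norm at least $|x|$, so it has two singular values at least $|x|/\sqrt p$. By (2), the function has modulus at most $C(\delta R)^{-2}$ when $|x|\ge\delta$. Its $\lfloor T/4\rfloor$-th power is the required filter.

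**Case (3).** Every matrix in $L^\perp$ has a zero lower right block, and hence rank at most $\min(2k,p)$. Let $\mu$ be the law of a sum of $\lfloor\delta R\rfloor$ independent uniform points in a centered cube in $L^\perp$ of half-width $3p/\delta$. Then $|\phi|\le1$ and $\phi=1$ on $L$. If $|x|\ge\delta$, one coordinate of $x$ has modulus at least $\delta/p$, so $|\phi|\le3^{-\lfloor\delta R\rfloor}$.

**Case (2).** Here $k\ge2$. Let $J=\mathbf 1\mathbf 1^\top-I_k$, so that $J$ has zero diagonal and $\|J^{-1}\|=1$. For $\theta\in L^\perp$ with $|\theta|\le R/2$, write
$$\Sigma=\begin{pmatrix}\Lambda&b^\top\\ b&\Psi\end{pmatrix},\quad\theta=\begin{pmatrix}U&B^\top\\ B&0\end{pmatrix},\quad A(\theta)=\begin{pmatrix}RJ+U&B^\top\\ B&B(RJ+U)^{-1}B^\top\end{pmatrix}.$$
Then $A(\theta)$ has rank $k$, and
$$e^{\iota\langle A(\theta),\Sigma\rangle}=e^{\iota R\langle J,\Lambda\rangle}e^{\iota\langle\theta,x\rangle}f(\theta),\qquad f(\theta)=\exp[\iota\operatorname{tr}\{B(RJ+U)^{-1}B^\top\Psi\}].$$

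*The weight.* Define the positive definite quadratic form $q(x)=\sum_{j\ne l}\Lambda_{jl}^2+|bJ|^2$ on $L^\perp$. Let $\eta_0$ be $1-q$ times a smooth cutoff with values in $[0,1]$, equal to one on $|x|\le\delta/4$ and zero on $|x|\ge\delta/2$. Put $N=\lfloor c_1\delta^2R\rfloor$. Convolve $\eta_0$ with $N$ copies of the uniform distribution on a centered cube of half-width $\delta/(8pN)$, and divide by the value at zero. Call the result $\eta$.

As $R\to\infty$, $\eta\to\eta_0$ uniformly. Hence, for large $R$:

* on $|x|<\delta/8$, $\eta=1-c'q\in[0,1]$ for some constant $c'>0$;
* on $|x|\ge\delta/8$, $0\le\eta\le1-c\delta^2$;
* on $|x|\ge3\delta/4$, $\eta=0$.

Write $\eta(x)=\int w(\theta)e^{\iota\langle\theta,x\rangle}d\theta$, and let $w_0$ be the corresponding Schwartz function for $\eta_0$. With $\rho=CN/\delta$ and $C$ large enough, the convolutions give
$$|w(\theta)|\le2|w_0(\theta)|\min\{1,\ e^{-2N}(\rho/|\theta|)^N\}.\tag{4}$$
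Our filter is $\phi(\Sigma)=\int_{|\theta|\le\rho}w(\theta)e^{\iota\langle A(\theta),\Sigma\rangle}d\theta$.

*Polynomial approximation.* If $c_1$ is small, then $e^2\rho\le R/2$ and $|f|\le e^{C\rho^2/R}\le e^N$ on the complex ball of radius $e^2\rho$. Let $Q$ be the Taylor polynomial of $f$ of degree $N$. Cauchy's estimates give $|f-Q|\le e^{-N}$ for $|\theta|\le\rho$, and $|Q|\le2e^N(|\theta|/\rho)^N$ for $|\theta|\ge\rho$. Together with (4), these yield
$$\phi(\Sigma)=e^{\iota R\langle J,\Lambda\rangle}\,Q(-\iota\partial)\eta(x)+O(C_\delta e^{-N}).\tag{5}$$

*Verification.* For $|x|\ge\delta$, the main term of (5) vanishes.

For $|x|<\delta/8$, note that $Q$ is $1+(\iota/R)\operatorname{tr}(BJ^{-1}B^\top\Psi)$ plus terms of degree at least three. The latter annihilate the quadratic polynomial $\eta$. So does the term of degree two, since
$$\sum_{a,a',j,l}\Psi_{aa'}(J^{-1})_{jl}\frac{\partial^2q}{\partial b_{aj}\partial b_{a'l}}=2\operatorname{tr}(\Psi)\operatorname{tr}(J)=0.$$
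Thus $Q(-\iota\partial)\eta=\eta\in[0,1]$ there. On $L$ we have $\eta=1$ and $\langle J,\Lambda\rangle=0$, so the main term equals one.

Finally, $|f-1|\le C|\theta|^2/R$ for real $|\theta|\le\rho$. For $|x|\ge\delta/8$, the definition of $\phi$ and (4) therefore give $|\phi|\le\eta(x)+C_\delta/R+C_\delta e^{-N}$, which is at most one for large $R$. ∎

### S3. Proofs of the upper bounds and Theorem 4

Regard $O\mapsto h_A(O^\top Y_i)$ as a function on a fixed ball in $\mathbb R^{p\times p}$ containing the orthogonal matrices. For $|A|\le CR$, its derivatives of order at most $p^2$ are bounded by $C\exp(C\sqrt R|Y_i|)$. Under Assumption B, this bound has second moment at most $e^{CR}$. Sobolev's inequality on the ball and independence of the subjects give
$$\mathbb E\sup_O|\widehat\pi(O)-\mathbb E\widehat\pi(O)|\le C_\delta e^{CR}n^{-1/2}\le C_\delta n^{-1/4},\tag{6}$$
when $R=c\log n$ with $c$ small. Also, $\mathbb E\widehat\pi(O)=\operatorname{Re}\int\phi(O^\top\Sigma O)\,dG$. By Lemma 1,
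$$\pi(\Gamma)-G\{0<d(\Sigma,\Gamma)<\delta\}-\varepsilon\le\mathbb E\widehat\pi(O)\le G\{d(\Sigma,\Gamma)<\delta\}+\varepsilon.\tag{7}$$

Under C(1), the bias is at most $\varepsilon$. Under C(2), the left side of (7) is at least $2\pi(\Gamma)-\pi_k-\varepsilon$ and the right side is at most $\pi_k+\varepsilon$. Hence $|\sup_O\mathbb E\widehat\pi(O)-\pi_k|\le\varepsilon$. Combining these bounds with (6) proves the upper bounds in Theorems 2 and 3.

For Theorem 4, filter (3) is bounded by one and converges pointwise on $\mathcal K$ to $1_L$. Thus $\mathbb E\widehat\pi(O)\to\pi(\Gamma)$ for each $O$. By (7), for every small $\delta$,
$$\limsup_n\sup_O\mathbb E\widehat\pi(O)\le\sup_\Gamma G\{d(\Sigma,\Gamma)<\delta\}.$$
The right side tends to $\pi_k$ as $\delta\downarrow0$. Indeed, if $\delta_j\to0$ and $\Gamma_j\to\Gamma$, the limit superior of the sets $\{d(\Sigma,\Gamma_j)<\delta_j\}$ lies in $L_\Gamma$, so compactness and Fatou's lemma apply. Inequality (6) completes the proof. ∎

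### S4. Reduction of the lower bounds

We use the duality between moment matching and two-point lower bounds; see Polyanskiy and Wu (2019) for a general account of such dualities.

Fix $r=\min(1/2,1-\kappa^{-1})$, so that $I+x\in\mathcal K$ whenever $|x|\le r$. Let $\mathcal P_R$ be the real span of the polynomials $x\mapsto\langle A,x\rangle^j$ on $\mathbb S_p$, with $\operatorname{rank}A\le T$ and $0\le j\le R$. Define
$$F=\{x\in\mathbb S_p:|x|\le r,\ d(x)\ge\delta\},\qquad H(R,\delta)=\sup\{|\phi(0)|:\phi\in\mathcal P_R,\ \sup_F|\phi|\le1\}.$$

**LEMMA 2:** *With $R=\lceil C\log n\rceil$, the minimax error is at least $c/H(R,\delta)$ for known $\Gamma$, and at least $c/H(R,C\delta)$ for unknown $\Gamma$.*

*Proof.* Write $H=H(R,\delta)$. The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu_+-\nu_-$ on $F$, of total variation at most $H$, with $\int\phi\,d\nu=\phi(0)$ on $\mathcal P_R$. Taking $\phi=1$ shows that $\nu_+(F)=1+\nu_-(F)$.

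Let $G_0$ be the normalization of $\nu_+$, and let $G_1$ be the normalization of $\nu_-$ plus a unit mass at zero. They have the same integrals on $\mathcal P_R$. As distributions of $\Sigma=I+x$, both satisfy B and C(1), and their prevalences differ by at least $1/H$.

Let $f_x$ be the likelihood ratio of $\mathcal N(0,I+x)^{\otimes T}$ to $\mathcal N(0,I)^{\otimes T}$. Under the latter law,
$$\mathbb E(f_xf_{x'})=\det(I-xx')^{-T/2}=\sum_{j\ge0}P_j(x,x'),$$
where $P_j$ is the coefficient of $z^j$ in $\det(I-zxx')^{-T/2}$. Cauchy's estimate on $|z|=2$ gives $|P_j|\le C2^{-j}$.

If $x'\succeq0$ and $X$ has $T$ independent $\mathcal N(0,x')$ columns, then $P_j(x,x')=\mathbb E\langle XX^\top,x\rangle^j/(2^jj!)$. Hence $P_j(\cdot,x')\in\mathcal P_R$ for $j\le R$. This extends to all $x'$ because $P_j$ is polynomial in $x'$. It follows that
$$\mathbb E\Big\{\int f_x\,d(G_1-G_0)\Big\}^2\le C2^{-R}.$$
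The total variation distance between the two data laws is at most $Cn2^{-R/2}\le1/2$. Le Cam's two-point inequality gives the first assertion.

For unknown $\Gamma$, construct $G_0,G_1$ with separation $C'\delta$. Let $E_1,\dots,E_D$ be an orthonormal basis of $L$. Let $G_j'$ give weight $1/(D+1)$ to $G_j$ and to each of the matrices $I+rE_l$. Consider any $\Gamma'$.

* If some $I+rE_l$ is at distance at least $\delta$ from $L_{\Gamma'}$, then $G_j'\{d(\Sigma,\Gamma')<\delta\}\le D/(D+1)\le G_j'(L)$.
* Otherwise, since $I\in L_{\Gamma'}$, every unit vector of $L$ is within $C\delta$ of $L_{\Gamma'}$. The two spaces have equal dimension, so the reverse also holds. For $C'$ large, every $\Sigma\in\mathcal K$ with $d(\Sigma,\Gamma')<\delta$ then has $d(\Sigma)<C'\delta$. Again $G_j'\{d(\Sigma,\Gamma')<\delta\}\le G_j'(L)$.

Thus $G_j'$ satisfies C(2), with $\pi_k=G_j'(L)$. The same two-point argument applies, with the difference of prevalences divided by $D+1$. ∎

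It remains to bound $H$ by $CR^T$, $e^{C\delta^2R}$ and $e^{C\delta R}$ in cases (1), (2) and (3), respectively.

### S5. The lower bounds in cases (1) and (3)

**LEMMA 3:** *If a polynomial $\phi$ of degree at most $R$ satisfies $|\phi|\le1$ on $F$, then $|\phi|\le e^{C_0\delta R}$ on $|x|\le r/2$. In particular, $H\le e^{C_0\delta R}$.*

*Proof.* Suppose $d(x)<\delta$, and take a unit $E\in L^\perp$. Then $x+tE\in F$ for $2\delta\le|t|\le r/2$. The even part of $t\mapsto\phi(x+tE)$ is a polynomial of degree at most $R/2$ in $t^2$, bounded by one on $[4\delta^2,r^2/4]$. The extremal property of Chebyshev polynomials bounds its value at zero by $\{(r+4\delta)/(r-4\delta)\}^{R/2}$. ∎

The remaining arguments use two facts. The first is the interior Bernstein–Markov inequality. If a polynomial of degree at most $R$ is bounded by $M$ on the ball of radius $\ell$ about $x$, then for every unit direction $E$ and every $j$,
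$$|\partial_E^j\phi(x)|\le(CR/\ell)^jM.\tag{8}$$
Polarization gives the same bound for mixed derivatives of bounded order.

For the second, define the operator $\det(\partial)$ on $\mathbb S_m$ by $\det(\partial)e^{\langle A,x\rangle}=\det(A)e^{\langle A,x\rangle}$. Restrict $\phi\in\mathcal P_R$ to the matrices whose range lies in a given subspace of dimension $m>T$, and identify these matrices with $\mathbb S_m$. Compression does not increase rank, so
$$\det(\partial)\phi=0.\tag{9}$$

**LEMMA 4:** *If $T<k$, then $H\le CR^T$.*

*Proof.* Let $m=T+1$ and $W=\operatorname{span}\{e_j+e_p:j\le m\}$. The range of a nonzero matrix in $L$ contains some $e_j$ with $j\le k$, or a nonzero vector whose first $k$ coordinates vanish. The space $W$ contains neither. Hence $d(x)\ge c|x|$ for matrices with range in $W$, which we identify with $\mathbb S_m$.

We use the fundamental solution of Gårding (1947). The image of Lebesgue measure on $\mathbb R^{m\times2}$ under $X\mapsto XX^\top$ has Laplace transform proportional to $1/\det A$. Therefore, for smooth $f$ of compact support and a constant $c_m\ne0$,
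$$f(0)=c_m\int\{\det(\partial)f\}(XX^\top)\,dX.$$
Take $f=\chi\phi$, where $\sup_F|\phi|\le1$ and $\chi$ is a fixed cutoff equal to one on $|x|\le r/4$ and zero on $|x|\ge r/2$. By (9), $\det(\partial)f$ is supported on $r/4\le|x|\le r/2$ and involves only derivatives of $\phi$ of order at most $T$. Balls of a fixed radius about these points lie in $F$. Now (8) gives $|\phi(0)|\le CR^T$. ∎

### S6. The lower bound in case (2)

Let $m=\min(2k,p)>T$, and restrict to the upper left $m\times m$ corner. From here on, $L$ and $L^\perp$ are the corresponding subspaces of $\mathbb S_m$. The key property is that *every diagonal block has size at most $m/2$*. A subscript $\mathbb C$ denotes complexification.

**LEMMA 5:** *There is $c_0\in(0,1)$, depending only on $m$, with the following property. Let $A_0\in\mathbb S_m$, $|A_0|\le\Omega$ and $0<\rho\le\Omega$. Then some $Z_0\in L^\perp_{\mathbb C}$ with $|Z_0|\le\rho$ satisfies*
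$$\|(A_0+Z)^{-1}\|\le C\Omega/\rho^2\qquad\text{for all }Z\in L^\perp_{\mathbb C}\text{ with }|Z-Z_0|\le c_0\rho.$$

*Proof.* Partition the indices into the pairs $\{j,k+j\}$ for $j<m-k$, and the remaining set $\{m-k,\dots,k\}\cup\{m\}$. Placing $\mathbf 1\mathbf 1^\top-I$ on each part gives an invertible matrix in $L^\perp$. Hence $P(Z)=\det(A_0+Z)$ is a nonzero polynomial on $L^\perp_{\mathbb C}$.

Let $Z_0$ maximize $|P|$ on $|Z|\le\rho$. By equivalence of norms on polynomials of degree at most $m$, the derivatives of $P$ of order $j$ are at most $C\rho^{-j}|P(Z_0)|$ on $|Z|\le2\rho$. So $|P(Z)|\ge|P(Z_0)|/2$ for $|Z-Z_0|\le c_0\rho$. For such $Z$, put $M=(A_0+Z)^{-1}$. The first two derivatives of $\log P$ give, for unit $X,Y\in L^\perp$,
$$|\operatorname{tr}(MX)|\le C/\rho,\qquad|\operatorname{tr}(MXMY)|\le C/\rho^2.\tag{10}$$

By the first bound, the entries of $M$ outside the diagonal blocks are at most $C/\rho$. If $\|M\|\le C'/\rho$ for a large constant $C'$, we are done. Otherwise there are a block $\mathcal I$ and a real unit vector $w$ supported on $\mathcal I$ with $\xi=|w^\top Mw|\ge\|M\|/4$. For $a,b\notin\mathcal I$, take $X=we_a^\top+e_aw^\top$ and $Y=we_b^\top+e_bw^\top$. Then
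$$\operatorname{tr}(MXMY)=2(w^\top Mw)M_{ab}+2(w^\top Me_a)(w^\top Me_b),$$
so (10) gives $|M_{ab}|\le C/(\rho^2\xi)$.

There is a complex unit vector $v$, supported off $\mathcal I$, with $(Mv)_{\mathcal I}=\alpha(Mw)_{\mathcal I}$ for some scalar $\alpha$. Indeed, this imposes $|\mathcal I|-1$ linear conditions on $m-|\mathcal I|\ge|\mathcal I|$ unknowns. Moreover, $|\alpha|\le C/(\rho\xi)$. The vector $M(v-\alpha w)$ vanishes on $\mathcal I$ and has norm at most $C/(\rho^2\xi)$. Therefore
$$1\le|v-\alpha w|\le\|A_0+Z\|\,\frac{C}{\rho^2\xi}\le\frac{C\Omega}{\rho^2\xi},$$
which is the assertion. ∎

**LEMMA 6:** *If $T<\min(2k,p)$ and $R\ge R_0(\delta)$, then $H\le e^{C\delta^2R}$.*

The proof combines Lemma 5 with cutoff and interpolation methods from quantitative versions of Holmgren's theorem (John, 1960; Hörmander, 1990, Chapter 8).

*Proof.* Let $\phi\in\mathcal P_R$ satisfy $\sup_F|\phi|\le1$. Write $x=(u,b)\in L\oplus L^\perp$. For $0\le s\le r/4$, put
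$$g(s)=\log\max\Big\{1,\ \sup_{|u|\le s,\ |b|\le r/4}|\phi(u,b)|\Big\}.$$
Lemma 3 gives $g\le C_0\delta R$. We shall find constants $\vartheta\in(0,1)$ and $C_1\ge C_0$ such that
$$g(s)\le\vartheta g(s+\ell)+C_1\delta^2R/\ell^2\qquad(0\le s<s+\ell\le r/4).\tag{11}$$
Iterating (11) with $\ell_j=r/(8j^2)$ gives $g(0)\le C\delta^2R\sum_{j\ge1}\vartheta^{j-1}j^4$, which proves the lemma.

Since $g$ is nondecreasing, we may assume that $g(s+\ell)\ge C_1\delta^2R/\ell^2$. Put $M=e^{g(s+\ell)}$ and $N=\lfloor g(s+\ell)\rfloor$. For large $R$,
$$\ell^2\ge\delta,\qquad C_1\delta^2R/(2\ell^2)\le N\le C_0\delta R,\qquad M\ge e^N.\tag{12}$$
Write $\lesssim$ for inequality up to a factor $C_\delta R^C$. By (12), such factors are $e^{o(N)}$ as $R\to\infty$, uniformly in $s$, $\ell$ and $\phi$.

**Step 1: Localization.** Fix $x_0=(u_0,b_0)$ with $|u_0|\le s$ and $|b_0|<\delta$. The other points in the definition of $g(s)$ lie in $F$. Choose smooth cutoffs $\chi(u)$ and $\eta(b)$ as follows:

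* $\chi(u_0)=1$, and $\chi$ is supported on $|u-u_0|\le\ell/2$;
* $\eta=1$ on $|b|\le2\delta$, and $\eta$ is supported on $|b|\le3\delta$;
* $|\partial^\alpha\chi|\le(CN/\ell)^{|\alpha|}$ and $|\partial^\alpha\eta|\le(CN/\delta)^{|\alpha|}$ for $|\alpha|\le2N$.

They are obtained by convolving indicators of balls with $2N$ mollifiers of radius $c\ell/N$ and $c\delta/N$, respectively. Define the entire function
$$V(A)=\int\chi\eta\phi\,e^{-\iota\langle A,x\rangle}dx.$$

**Step 2: High frequencies.** By (8) and (12), directional derivatives of $\chi\eta\phi$ of order $2N$ are at most $(CR/\ell)^{2N}M$. Take $\Omega=CR/\ell$ with $C$ large enough. Integration by parts gives $|V(A)|\le CMe^{-2N}(\Omega/|A|)^{2N}$ for real $A$, so
$$\int_{|A|>\Omega}|V(A)|\,dA\lesssim Me^{-N}.\tag{13}$$

**Step 3: Nearby complex frequencies.** Put $\rho=C_2(\Omega N/\ell)^{1/2}$, where $C_2$ is chosen below independently of $C_1$ and $\delta$. By (12), $\rho\le\Omega$ for small $\delta$, and
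$$\delta\rho\le CC_2N/\sqrt{C_1}.\tag{14}$$
Fix a real $A_0$ with $|A_0|\le\Omega$, and take $Z_0$ from Lemma 5. Let $A=A_0+Z$, where $Z\in L^\perp_{\mathbb C}$ and $|Z-Z_0|\le c_0\rho$.

On $L_{\mathbb C}$, define $Q(\zeta)=\det(I+A^{-1}\zeta)$. By Lemma 5, $1/2\le|Q|\le2$ on the polydisc of radius $\sigma=c\rho^2/\Omega=cC_2^2N/\ell$. Let $S$ be the Taylor polynomial of $1/Q$ of degree $N-1$, and put $S'=1-QS$. The monomials of $S'$ have degrees in $[N,N+m)$. By Cauchy's estimates, the coefficients of $\zeta^\alpha$ in $S$ and $S'$ are at most $C\sigma^{-|\alpha|}$. Choose $C_2$ so large that $\sigma^{-|\alpha|}|\partial^\alpha\chi|\le e^{-|\alpha|}$ for $|\alpha|\le2N$. With $\chi_1=S(\iota\partial)\chi$, we obtain
$$\chi=Q(\iota\partial)\chi_1+S'(\iota\partial)\chi,\qquad|\chi_1|\lesssim1,\qquad|S'(\iota\partial)\chi|\lesssim e^{-N}.$$

Insert this decomposition in $V(A)$. On the support of $\eta$ we have $|e^{-\iota\langle A,x\rangle}|\le e^{6\delta\rho}$, so the second term contributes $\lesssim Me^{6\delta\rho-N}$. For the first term, $\chi_1$ depends only on $u$, and hence
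$$\det(\iota\partial)\{\chi_1e^{-\iota\langle A,x\rangle}\}=\det(A)\,e^{-\iota\langle A,x\rangle}Q(\iota\partial)\chi_1.$$
After integration by parts, its contribution is
$$\frac1{\det A}\int\chi_1e^{-\iota\langle A,x\rangle}\det(-\iota\partial)(\eta\phi)\,dx.$$
By (9), the integrand is supported on $2\delta\le|b|\le3\delta$. Balls of radius $\delta$ about the points of its support lie in $F$, so (8) gives $|\det(\partial)(\eta\phi)|\lesssim1$ there. Also $|\det A|^{-1}\le\|A^{-1}\|^m\lesssim1$. Since $M\ge e^N$, we conclude that
$$|V(A_0+Z)|\lesssim Me^{6\delta\rho-N}\qquad(|Z-Z_0|\le c_0\rho).\tag{15}$$

**Step 4: Return to real frequencies.** The entire function $z\mapsto V\{A_0+(1+z)Z_0\}$ obeys (15) on $|z|\le c_0$, and it is at most $CMe^{9\delta\rho}$ on $|z|\le2$. Hadamard's three-circles theorem at $z=-1$ gives
$$|V(A_0)|\lesssim Me^{9\delta\rho-\beta N},\qquad\beta=\frac{\log2}{\log(2/c_0)}.$$
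By (14), we can choose $C_1$ so that $9\delta\rho\le\beta N/4$. Fourier inversion and (13) then give $|\phi(x_0)|\lesssim Me^{-3\beta N/4}$. For $R\ge R_0(\delta)$, it follows that
$$|\phi(x_0)|\le Me^{-\beta N/2}\le M^{1-\beta/4}.$$
This proves (11) with $\vartheta=1-\beta/4$. ∎

Substituting Lemmas 4, 6 and 3 into Lemma 2 gives the lower bounds in cases (1), (2) and (3), for both known and unknown $\Gamma$. This completes the proofs of Theorems 2 and 3. ∎
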